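\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{A Short Analysis of Multi-Resource List Scheduling\\ for Monotonic Moldable Jobs under Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perotin, Sun and Raghavan proved that monotonic moldable jobs with precedence constraints can be scheduled on $d$ resource types, each with at least $7$ units, within a factor $\phi d+2\sqrt{\phi d}+1$ of the optimal makespan, where $\phi$ is the golden ratio. We give a short, self-contained proof, which needs only $5$ units of each type. After its allocation is capped, every job is charged $\phi$ times its original area. For a job on one distinguished path, this pays for the slowdown caused by the cap. For any other job, it pays for the time the path spends waiting. The same lemmas give their ratio $d+3d^{2/3}+O(d^{1/3})$ for $d\ge22$ and at least $d^{2/3}$ units of each type. Trying all rounding thresholds gives the ratio $\frac32(d+\ln d+\frac94)$ with at least $2$ units of each type. All algorithms run in time polynomial in the size of the table of execution times.
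\end{abstract}

\section{Introduction}

The jobs of a scientific workflow compete for several resources at once, such as cores, cache and memory bandwidth. If the jobs are \emph{moldable}, the scheduler decides how much of each resource a job receives before starting it. Generous allocations shorten the chains of dependent jobs, but they leave less room for jobs to run side by side.

Perotin, Sun and Raghavan~\cite{PSR} gave an approximation algorithm for minimizing the makespan in this setting. It chooses allocations by rounding a linear program, caps them at a fraction of each capacity, and applies list scheduling. We keep this outline, including their cap and their list scheduler, and simplify the proof. Let $d$ be the number of resource types, $P^{\min}$ the smallest capacity, and $\phi=(1+\sqrt5)/2$. For monotonic jobs with explicitly listed execution times and arbitrary precedence constraints, we prove the following ratios.
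\begin{itemize}
\item $\phi d+2\sqrt{\phi d}+1$ for every $d\ge1$, if $P^{\min}\ge5$. This is the main theorem of~\cite{PSR}, which assumes $P^{\min}\ge7$, with the same parameter values.
\item $d+3d^{2/3}+O(d^{1/3})$ for $d\ge22$, if $P^{\min}\ge d^{2/3}$. This is their second theorem.
\item $\frac32(d+\ln d+\frac94)$ for every $d\ge1$, if $P^{\min}\ge2$, by running the algorithm with polynomially many rounding thresholds. This is below the first ratio for every $d$.
\end{itemize}

The proof in~\cite{PSR} discards dominated allocations, reduces the allocation problem to the discrete time-cost tradeoff problem, and adapts Skutella's algorithm~\cite{Skutella}. It then analyzes the cap in three cases, divides the schedule into three classes of intervals, and combines two inequalities for their lengths. Here, the rounding is one use of Markov's inequality. The cap is analyzed by the single estimate~\eqref{eq:key}, which controls both the slowdown of a job and its use of every resource. The makespan is then bounded by charging each job once. The only result we use without proof is that linear programs can be solved in polynomial time.

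Section~\ref{sec:related} discusses earlier work, including the techniques we borrow. Section~\ref{sec:models} gives the model and a lower bound on the optimum. Section~\ref{sec:algorithm} proves the two theorems of~\cite{PSR}. Section~\ref{sec:improved}, which is not needed for them, improves the ratios, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Moldable Job Scheduling}

Choosing allocations first and starting times second goes back to Turek, Wolf and Yu~\cite{Turek}. For monotonic jobs with precedence constraints and one resource type, Lep\`ere, Trystram and Woeginger~\cite{LTW} introduced the cap. They obtained the ratio $3+\sqrt5$ by combining it with Skutella's rounding~\cite{Skutella} and Graham's list scheduling~\cite{Graham}. Jansen and Zhang~\cite{JZ} reached about $4.73$, using a single linear program that bounds both the work and the path lengths. Jansen and Ohnesorge~\cite{JO2} recently gave a $(2+\varepsilon)$-approximation, so our ratios are not competitive for $d=1$.

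We borrow two ideas from an earlier paper of Jansen and Ohnesorge~\cite{JO1}. The first is that only the work outside Graham's path has to pay for the time during which that path waits. The second is to average over rounding thresholds; a random threshold also appears in~\cite{Skutella}.

\subsection{Multi-Resource Scheduling}

Garey and Graham~\cite{GG} analyzed list scheduling of rigid jobs under several resource constraints. Sun et al.~\cite{Sun} gave a $2d$-approximation for independent moldable jobs. Precedence constraints were added in~\cite{PSR} and in its journal version~\cite{PKSR}. Our comparisons and numbering refer to the arXiv version of~\cite{PSR}.

The closest work in technique is that of Chen~\cite{Chen} on hybrid platforms, where each job runs on \emph{one} processor type of its choice. Chen uses a linear program with one variable per option, rounds it by filtering in the manner of Lin and Vitter~\cite{LV}, and extends both ideas of~\cite{JO1} to several types. Our Lemmas~\ref{lem:lp}, \ref{lem:round} and~\ref{lem:path} are counterparts of his Lemmas~2.1, 2.5 and~2.2, and Section~\ref{sec:improved} parallels his Section~6. The rule of taking the cheapest option that is fast enough was used for sequential jobs by Fagnon, Lucarelli and Rapine~\cite{FLR}. We claim no novelty for these techniques.

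When a job holds several types at once, there is a further difficulty: capping one type makes the job hold all the others for longer. Our contribution is the treatment of this effect in Lemma~\ref{lem:cap} and the charging argument that it permits. The second inequality of that lemma is the area bound of~\cite[Lemma~4]{PSR}, with a shorter proof and a weaker condition on the capacities.

\section{Models}\label{sec:models}

\subsection{Scheduling Model}

We use the model of~\cite{PSR}. There are $n$ jobs and $d$ resource types. Type $i$ has an integer capacity $P^{(i)}$, and $P^{\min}=\min_iP^{(i)}$. An \emph{allocation} is an integer vector $p$ with $0\le p^{(i)}\le P^{(i)}$. Under allocation $p$, job $j$ holds these resources for an uninterrupted time $t_j(p)>0$. The following two assumptions hold throughout.

\begin{assumption}[Explicit Times]
The input lists $t_j(p)$ for all jobs and allocations. Running times are measured against the size of this input.
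\end{assumption}

\begin{assumption}[Monotonic Jobs]\label{as:mono}
If $q^{(i)}\le p^{(i)}$ for all $i$, then
\[
t_j(p)\le t_j(q)\le\Big(\max_i\frac{p^{(i)}}{q^{(i)}}\Big)\,t_j(p).
\]
\end{assumption}

We need only the second inequality, and only when $p$ and $q$ have the same zero coordinates, which are omitted from the maximum. Allocations under which a job cannot run may be given infinite time and ignored, provided every job has a usable one.

\subsection{Problem Statement}

Precedence constraints are given by a directed acyclic graph on the jobs. A schedule assigns each job an allocation and a starting time, so that no capacity is ever exceeded and no job starts before all its predecessors have completed. We seek to minimize the \emph{makespan} $T$, the last completion time. Its optimal value is $\Topt$.

\subsection{Lower Bound on Optimal Makespan}

\begin{definition}
The \emph{area} of job $j$ under allocation $p$ is
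\[
a_j(p)=t_j(p)\sum_{i=1}^d\frac{p^{(i)}}{P^{(i)}}.
\]
For allocations $\bp=(p_1,\dots,p_n)$, let $A(\bp)=\sum_ja_j(p_j)$, and let $C(\bp)$ be the maximum of $\sum_{j\in f}t_j(p_j)$ over all paths $f$ of the graph.
\end{definition}

Our area is $d$ times the average area of~\cite{PSR}. Let each job $j$ choose a probability distribution $(y_{j,p})_p$ on its allocations, with mean time and mean area
\[
\tau_j=\sum_py_{j,p}\,t_j(p),\qquad \alpha_j=\sum_py_{j,p}\,a_j(p).
\]
Consider the linear program in these distributions and further variables $c_1,\dots,c_n,L$:
\begin{equation}\label{eq:lp}
\text{minimize }L\quad\text{subject to}\quad
\sum_j\alpha_j\le dL,\qquad \tau_j\le c_j\le L\ \ \forall j,\qquad c_{j'}+\tau_j\le c_j\ \ \forall (j'\to j).
\end{equation}
It has polynomial size. Fix an optimal solution.

\begin{lemma}\label{lem:lp}
We have $\sum_j\alpha_j\le d\,\Topt$, and $\sum_{j\in f}\tau_j\le\Topt$ for every path $f$.
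\end{lemma}

\begin{proof}
The allocations and completion times of an optimal schedule are feasible for~\eqref{eq:lp} with $L=\Topt$, because each type contributes at most $\Topt$ to the total area. So the optimum has $L\le\Topt$. Adding the constraints along $f$ gives $\sum_{j\in f}\tau_j\le L$.
\end{proof}

\section{The Scheduling Algorithm and Its Approximation Ratios}\label{sec:algorithm}

The algorithm has two parameters, $\rho\in(0,1)$ and $b\ge1$. The parameter $\mu$ of~\cite{PSR} is $1/(b+1)$. For the main theorem, the reader may take $b=\phi$ throughout.

\subsection{Phase 1: Resource Allocation}

\subsubsection{Rounding}

For each job $j$, let $p_j$ be an allocation of least area among those with $t_j(p)\le\tau_j/\rho$.

\begin{lemma}\label{lem:round}
These allocations exist and satisfy $C(\bp)\le\Topt/\rho$ and $A(\bp)\le d\,\Topt/(1-\rho)$.
\end{lemma}

\begin{proof}
By Markov's inequality, the allocations with $t_j(p)\le\tau_j/\rho$ have total probability at least $1-\rho$. So $p_j$ exists, and $\alpha_j\ge(1-\rho)\,a_j(p_j)$. Both bounds now follow from Lemma~\ref{lem:lp}.
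\end{proof}

\subsubsection{Capping}

Job $j$ is run with the \emph{capped} allocation $q_j$, where
\[
q_j^{(i)}=\min\{p_j^{(i)},m^{(i)}\},\qquad m^{(i)}=\Big\lceil\frac{P^{(i)}}{b+1}\Big\rceil.
\]
We require that
\begin{equation}\label{eq:cond}
m^{(i)}\le P^{(i)}/b\quad\text{for all }i.
\end{equation}
This holds if $P^{\min}\ge b(b+1)$, since then $P^{(i)}/b-P^{(i)}/(b+1)\ge1$.

\begin{lemma}\label{lem:cap}
Under condition~\eqref{eq:cond}, every job $j$ satisfies
\begin{align}
t_j(q_j)&\le t_j(p_j)+b\min\{t_j(p_j),\,a_j(p_j)\},\label{eq:time}\\
t_j(q_j)\max_i\frac{q_j^{(i)}}{P^{(i)}}&\le a_j(p_j).\label{eq:area}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $j$ and put $s_i=p^{(i)}/P^{(i)}\le1$, so that $a(p)=t(p)\sum_is_i$. Both claims are immediate if $q=p$. Otherwise, let $x=p^{(k)}/q^{(k)}>1$ be the largest factor by which a coordinate was reduced. Then $t(q)\le x\,t(p)$ by Assumption~\ref{as:mono}. Since $q^{(k)}=m^{(k)}\ge P^{(k)}/(b+1)$,
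\begin{equation}\label{eq:key}
x\le(b+1)s_k\le1+bs_k.
\end{equation}
Multiplying by $t(p)$ gives~\eqref{eq:time}. For~\eqref{eq:area}, it suffices to show that $x\,q^{(i)}/P^{(i)}\le\sum_\ell s_\ell$ for every $i$. For $i=k$, the left side equals $s_k$. For $i\ne k$, by~\eqref{eq:key} and~\eqref{eq:cond},
\[
x\,\frac{q^{(i)}}{P^{(i)}}\le\frac{q^{(i)}}{P^{(i)}}+s_k\,\frac{b\,q^{(i)}}{P^{(i)}}\le s_i+s_k.\qedhere
\]
\end{proof}

\subsection{Phase 2: List Scheduling}

A job is \emph{ready} if it has not started and all its predecessors have completed. At time $0$ and at every completion time, scan the ready jobs in any order, and start each job $j$ for which $q_j$ fits in the free resources. Thus, between scans, no ready job fits. Let $T$ be the resulting makespan.

\begin{lemma}\label{lem:path}
Under condition~\eqref{eq:cond}, there is a path $f$ such that
\[
T\le\sum_{j\in f}t_j(q_j)+\Big(1+\frac1b\Big)\sum_{j\notin f}a_j(p_j).
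\]
\end{lemma}

\begin{proof}
Build $f$ backwards from a job that completes at time $T$, always stepping to the predecessor that completes last, until a job without predecessors is reached. The jobs of $f$ run for a total time $\sum_{j\in f}t_j(q_j)$. Let $W$ be the length of the rest of $[0,T)$.

At any of these remaining times, the next job of $f$ is ready but does not fit. Hence some type $i$ has at most $m^{(i)}-1<P^{(i)}/(b+1)$ free units, so more than a fraction $b/(b+1)$ of it is in use. The running jobs therefore satisfy
\[
\sum_{j\text{ running}}\max_i\frac{q_j^{(i)}}{P^{(i)}}>\frac b{b+1},
\]
and none of them lies on $f$. Integrating over these times and applying~\eqref{eq:area} gives $\frac b{b+1}W\le\sum_{j\notin f}a_j(p_j)$.
\end{proof}

\subsection{Approximation Results}

By~\eqref{eq:time}, a job on $f$ costs its original time plus at most $b$ times its area. A job outside $f$ costs $1+1/b$ times its area. The two rates agree when $b$ is the golden ratio.

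\begin{theorem}\label{thm:main}
For any $d\ge1$, if $P^{\min}\ge5$, the algorithm with $b=\phi$ and $\rho=1/(1+\sqrt{\phi d})$ satisfies
\[
\frac T{\Topt}\le\phi d+2\sqrt{\phi d}+1\le1.619d+2.545\sqrt d+1.
\]
\end{theorem}

\begin{proof}
Condition~\eqref{eq:cond} holds because $\phi(\phi+1)<5$. By Lemma~\ref{lem:path}, inequality~\eqref{eq:time} and $1+1/\phi=\phi$,
\[
T\le\sum_{j\in f}\big(t_j(p_j)+\phi\,a_j(p_j)\big)+\phi\sum_{j\notin f}a_j(p_j)\le C(\bp)+\phi A(\bp).
\]
Lemma~\ref{lem:round} now gives
\[
\frac T{\Topt}\le\frac1\rho+\frac{\phi d}{1-\rho}=\big(1+\sqrt{\phi d}\big)^2.\qedhere
\]
\end{proof}

Here $\mu=1/(\phi+1)=1-1/\phi$, so both parameters are those of~\cite[Theorem~1]{PSR}. Moreover, Lemmas~\ref{lem:cap} and~\ref{lem:path} hold for arbitrary $\bp$. The proof thus applies to every rounding that meets the two bounds of Lemma~\ref{lem:round}, and these bounds are exactly what the algorithm of~\cite{PSR} requires of its rounding step.

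For large $d$, a smaller cap is better. Suppose that $b\ge\phi$ and that~\eqref{eq:cond} holds, and put $\lambda=1+1/b\le b$. Substitute~\eqref{eq:time} into Lemma~\ref{lem:path} and use $b\min\{t,a\}\le(b-\lambda)t+\lambda a$. This gives
\begin{equation}\label{eq:general}
T\le\Big(b-\frac1b\Big)C(\bp)+\Big(1+\frac1b\Big)A(\bp).
\end{equation}

\begin{theorem}\label{thm:large}
For $d\ge22$, if $P^{\min}\ge d^{2/3}$, the algorithm with $b=d^{1/3}-1$ and $\rho=d^{-1/3}$ satisfies
\[
\frac T{\Topt}\le d+3d^{2/3}+O(d^{1/3}).
\]
\end{theorem}

\begin{proof}
We have $b>1.8>\phi$ and $b(b+1)<d^{2/3}$, so~\eqref{eq:general} applies. Since $\rho=1/(b+1)$, Lemma~\ref{lem:round} gives
\[
\frac T{\Topt}\le(b+1)^2+\Big(1+\frac1b\Big)^2d=d^{2/3}+d+\frac{2d}b+\frac d{b^2}=d+3d^{2/3}+O(d^{1/3}).\qedhere
\]
\end{proof}

The value of $\rho$ in~\cite[Theorem~2]{PSR} minimizes the bound given by~\eqref{eq:general} and Lemma~\ref{lem:round}, so the estimate holds for that value too.

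\section{Improved Approximation Results with Several Thresholds}\label{sec:improved}

Write $\bp(u)$ for the rounded allocations when $\rho=u$, with ties broken in a fixed order. They change only at the values $u=\tau_j/t_j(p)$. We can therefore run the algorithm for all $u\in(0,1)$ in polynomial time and keep the best schedule. Let $T_{\mathrm{best}}$ be its makespan.

\begin{lemma}\label{lem:average}
If $b\ge\phi$ and condition~\eqref{eq:cond} holds, then for every $\gamma\in(0,1)$,
\[
\frac{T_{\mathrm{best}}}{\Topt}\le\Big(1+\frac1b\Big)\frac{d+(b-1)\ln(1/\gamma)}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Fix a job $j$. Divide $(0,1)$ into consecutive intervals of lengths $y_{j,p}$, in order of non-increasing $t_j(p)$. If $u$ lies in the interval of $p$, then $(0,u]$ is covered by allocations at least as slow as $p$, so $u\,t_j(p)\le\tau_j$. Thus $p$ is eligible at threshold $u$, and $a_j(p_j(u))\le a_j(p)$. Integrating over $u$ and summing over $j$,
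\[
\int_0^1A(\bp(u))\,du\le\sum_j\alpha_j\le d\,\Topt.
\]
Also $C(\bp(u))\le\Topt/u$ by Lemma~\ref{lem:round}. Now average~\eqref{eq:general} over $u\in[\gamma,1)$, noting that $b-1/b=(1+1/b)(b-1)$.
\end{proof}

\begin{theorem}\label{thm:improved}
\begin{enumerate}
\item[(a)] For any $d\ge1$, if $P^{\min}\ge2$, the choice $b=2$ gives $T_{\mathrm{best}}/\Topt\le\frac32\big(d+\ln d+\frac94\big)$.
\item[(b)] For $d\ge2$ and $b=\lceil\sqrt{d/\ln d}\,\rceil$, if $P^{\min}\ge b(b+1)$, then $T_{\mathrm{best}}/\Topt\le d+O(\sqrt{d\ln d})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition~\eqref{eq:cond} holds because $\lceil P/3\rceil\le P/2$ for all integers $P\ge2$. Let $r=d+\ln d+\frac94$. Then $r\le2d+\frac54\le\frac{13}4d<e^{5/4}d$, so $d+\ln r\le r-1$. Lemma~\ref{lem:average} with $\gamma=1/r$ gives the ratio $\frac32r$.

(b) Here $b\ge2$. Lemma~\ref{lem:average} with $\gamma=1/d$ gives the ratio $(1+1/b)\big(d+\sqrt{d\ln d}\big)\frac d{d-1}$, which is $d+O(\sqrt{d\ln d})$.
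\end{proof}

Part (a) improves on Theorem~\ref{thm:main} for every $d$. Indeed, $\ln d\le2(\sqrt d-1)$ and $(\sqrt d-2.5)^2\ge0$ give
\[
\tfrac32\big(d+\ln d+\tfrac94\big)\le1.5d+3\sqrt d+\tfrac38\le1.6d+2.5\sqrt d+1<\phi d+2\sqrt{\phi d}+1.
\]

\section{Conclusion}\label{sec:conclusion}

The guarantees of~\cite{PSR} for general precedence graphs follow from Markov's inequality, one estimate for the cap, and Graham's path. Table~\ref{tab:summary} collects the ratios proved here. Each needs a lower bound on the capacities, which enters the proofs only through condition~\eqref{eq:cond}. We leave open whether a ratio of $d+O(1)$ is attainable for large capacities.

\begin{table}[h]
\centering
\caption{Ratios for monotonic moldable jobs with arbitrary precedence constraints.}\label{tab:summary}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Result & Approximation ratio & Conditions\\
\hline
Theorem~\ref{thm:main} & $\phi d+2\sqrt{\phi d}+1$ & $d\ge1$, $P^{\min}\ge5$\\
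Theorem~\ref{thm:large} & $d+3d^{2/3}+O(d^{1/3})$ & $d\ge22$, $P^{\min}\ge d^{2/3}$\\
Theorem~\ref{thm:improved}(a) & $\frac32(d+\ln d+\frac94)$ & $d\ge1$, $P^{\min}\ge2$\\
Theorem~\ref{thm:improved}(b) & $d+O(\sqrt{d\ln d})$ & $d\ge2$, $P^{\min}\ge b(b+1)$, $b=\lceil\sqrt{d/\ln d}\,\rceil$\\
\hline
\end{tabular}
\end{table}

\end{document}
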